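\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rip}[2]{\langle #1,#2\rangle_{\RR}}

\begin{document}

\title{Sharp Error Exponents for Atomic Norm Denoising in Blind Two-Dimensional Super-Resolution Beyond Zero-Mean Random Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well atomic norm denoising can perform in blind two-dimensional (2D) super-resolution when the waveform subspace is not generated by a zero-mean random matrix. We fix the number of sources, the subspace dimension and the signal-to-noise ratio, and let the number of samples $L$ grow. The Doppler shifts are assumed to be $L^{-1/2}$ apart, as uniformly random shifts are with probability tending to one. All rates are up to logarithmic factors. For subspace matrices with i.i.d.\ isotropic and incoherent rows, the worst-case mean-squared error of the optimally tuned estimator is $L^{-2/3}$. The lower bound holds for a standard example whose error in one dimension is known to be $L^{-1}$. For arbitrary subspaces with an orthogonal basis, the worst-case error is $L^{-2/3}$ for one source and $L^{-1/2}$ for two or more. One subspace, spanned by a tone and a perturbed chirp, attains both rates, and the second persists in expectation when the waveforms are random. Even a subspace of polynomials forces an error of at least $L^{-4/5}$ on a single tone. These lower bounds hold for all values of the regularization parameter at once.
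\end{abstract}

\section{Introduction}
Many sensing tasks, from radar to channel estimation, require the delays and Doppler shifts of a few sources to be found without a grid. Convex programming can do this exactly from noiseless data when the sources are separated \cite{CFG,TBSR,HMS}. With noise, the standard estimator penalizes least squares by an atomic norm. For $L$ samples and up to logarithmic factors, its mean-squared error (MSE) is at most $L^{-1/2}$ without any separation \cite{BTR}, and it is $L^{-1}$ for separated line spectra \cite{TBR}. These are called the slow rate and the fast rate.

In the blind problem, each source carries an unknown waveform from the column space of a known matrix $D$. The one-dimensional (1D) theory draws the rows of $D$ independently from an isotropic and incoherent population \cite{Chi,YTW}. For such subspaces, Li, Wakin and Tang \cite{LWT} prove the fast rate with no assumption on the waveforms.

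Suliman and Dai \cite{SD18,SD20} treat the 2D problem, in which the waveforms are delayed as well as frequency-shifted. Their analysis of denoising \cite{SD20} takes $D$ to have independent zero-mean entries and takes the waveforms to be random. They suggest that these assumptions are not essential, report an experiment with a deterministic subspace, and ask for the assumptions to be removed.

\subsection{Contributions and Related Work}
We show that the assumption on $D$ cannot be removed without a polynomial loss, and we determine the loss. The table lists the worst-case MSE, over subspaces and waveforms, of the optimally tuned estimator. Logarithmic factors are omitted, all parameters other than $L$ are fixed, and the Doppler shifts are separated as in Assumption~\ref{as:sep} below. The three 2D entries are matching upper and lower bounds, and each lower bound already holds for a subspace of dimension two.
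\begin{center}
\begin{tabular}{llll}
\hline
Subspace matrix & Sources & MSE & Reference\\
\hline
i.i.d.\ isotropic incoherent rows, 1D & $R\ge1$ & $L^{-1}$ & \cite{LWT}\\
i.i.d.\ isotropic incoherent rows, 2D & $R\ge1$ & $L^{-2/3}$ & Theorem~\ref{th:iid}\\
arbitrary orthogonal columns, 2D & $R=1$ & $L^{-2/3}$ & Theorem~\ref{th:det}\\
arbitrary orthogonal columns, 2D & $R\ge2$ & $L^{-1/2}$ & Theorem~\ref{th:det}\\
\hline
\end{tabular}
\end{center}
In particular, the theorem of \cite{LWT} does not extend to 2D under its own hypotheses.

The cause is an interaction between blindness and the delay variable. A constant waveform is unchanged by delays. An atom that represents a tone of amplitude $c$ can therefore also carry any delayed copy of a second waveform, with amplitude $\gamma$, at an extra cost of only $\sqrt{c^2+\gamma^2}-c\approx\gamma^2/(2c)$. The penalty thus vanishes to first order in a large number of directions. The estimator uses these directions to fit the noise, which gives the exponent $2/3$. It can also use them to imitate a second source, which gives the exponent $1/2$.

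The closest lower bounds concern the Lasso. Dalalyan, Hebiri and Lederer \cite{DHL} and Zhang, Wainwright and Jordan \cite{ZWJ} construct designs on which no tuning beats the slow rate for a specially placed two-sparse signal. Cand\`es and Plan \cite{CP} give bad examples with growing sparsity. Bellec \cite{Bellec} gives general lower bounds for convex penalties, including data-driven tuning. In our setting the dictionary must consist of all time-frequency shifts of one subspace, and the slow rate occurs for two sources in all but a vanishing fraction of positions. To our knowledge, neither the upper nor the lower bound with exponent $2/3$ has appeared before.

Several ingredients come from earlier work. The slow-rate upper bound is that of \cite{BTR}. Our $2/3$ upper bound combines the quadratic growth of a dual certificate, as in \cite{TBR}, with a device from \cite{DHL}: the noise is measured against the distance from each atom to the active ones. The lower bounds use the link between Stein's formula \cite{Stein} and the number of selected atoms, which is well known for the Lasso \cite{ZHT,BZ}.

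\subsection{Paper Organization}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:opt} collects the optimality conditions and four lemmas, which are proved in the appendices. Section~\ref{sec:general} derives a general upper bound and a general lower bound. Section~\ref{sec:proofs} proves the theorems, and Section~\ref{sec:concl} concludes.

\subsection{Notations}
We write $\ip{u}{v}=v^Hu$ and $\rip{u}{v}=\operatorname{Re}\ip{u}{v}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix. Distances between shifts are taken modulo one. The letters $C,C_0,C_1$ denote positive numerical constants. The constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ may depend on the fixed parameters $R,K,c,\sigma,B$ introduced below, and $L$ is assumed to be large in terms of these parameters only. ``With high probability'' means with probability $1-O(1/L)$.

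\section{The Super-Resolution Problem}\label{sec:model}
Let $L=2N+1$ and index vectors by $-N,\dots,N$. Let $F$ be the unitary Fourier matrix, with entries $L^{-1/2}\ee^{-\ii2\pi kp/L}$. For a shift $r=(\tau,f)\in[0,1]^2$, define
\[
M_f=\operatorname{diag}(\ee^{\ii2\pi pf})_p,\qquad
T_\tau=F^H\operatorname{diag}(\ee^{-\ii2\pi k\tau})_k\,F,\qquad
\Pi(r)=M_fT_\tau .
\]
The sampled model of \cite{SD20} is
\begin{equation}\label{eq:model}
y=y^*+\omega,\qquad y^*=\sum_{j=1}^R c_j\Pi(r_j)Dh_j,\qquad \omega\sim\mathcal{CN}(0,\sigma^2I).
\end{equation}
The matrix $D\in\CC^{L\times K}$ is known. The shifts $r_j=(\tau_j,f_j)$, the unit vectors $h_j\in\CC^K$ and the amplitudes $c_j$ are unknown. We absorb the phase of $c_j$ into $h_j$. All upper bounds assume $0<c_j\le c$, and all lower bounds take $c_j=c$.

The estimator of \cite{SD20} minimizes $\frac12\|y-\mathcal X(U)\|^2+\mu\|U\|_{\mathcal A}$, where the linear map $\mathcal X$ sends the atom with parameters $(r,h)$ to $\Pi(r)Dh$. Equivalently, it solves
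\begin{equation}\label{eq:program}
\text{minimize}\quad \frac12\Big\|y-\sum_i\gamma_i\Pi(r_i')Dh_i'\Big\|^2+\mu\sum_i\gamma_i
\end{equation}
over finite families of weights $\gamma_i\ge0$, shifts $r_i'$ and unit vectors $h_i'$. The fitted signal $\hat y_\mu$ is unique, and we study
\[
\MSE(\mu)=\frac1L\|\hat y_\mu-y^*\|^2 .
\]

We record three identities. Let $\phi=L^{-1/2}(1,\dots,1)^T$, so that $T_\tau\phi=\phi$. Let $D_N(\theta)=L^{-1}\sum_p\ee^{\ii2\pi p\theta}$ be the Dirichlet kernel, which satisfies $|D_N(\theta)|\le\min\{1,1/(2L|\theta|)\}$. For $W=\Pi(r)^H\Pi(r')$, direct computation gives
\begin{equation}\label{eq:kernels}
\phi^HW\phi=D_N(f'-f),\qquad \frac1L\operatorname{Tr}W=D_N(f'-f)D_N(\tau'-\tau).
\end{equation}
Parseval's identity in $(\tau,f)$ gives, for all $z,g\in\CC^L$,
\begin{equation}\label{eq:moyal}
\int_{[0,1]^2}|\ip{z}{\Pi(r)g}|^2\,dr=\frac1L\|z\|^2\|g\|^2 .
\end{equation}

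\section{Main Results}\label{sec:main}
We use one assumption on the shifts and two alternative assumptions on the subspace.

\begin{assumption}\normalfont\label{as:sep}
(Doppler separation) $|f_j-f_{j'}|\ge L^{-1/2}$ whenever $j\ne j'$. The delays are arbitrary.
\end{assumption}

\begin{assumption}\normalfont\label{as:iid}
(Isotropy and incoherence) The rows $d_p^H$ of $D$ are i.i.d.\ and independent of the noise, with $\EE[d_pd_p^H]=I$ and $\|d_p\|_\infty\le B$. The shifts and the $h_j$ do not depend on $D$.
\end{assumption}

\begin{assumption}\normalfont\label{as:orth}
(Arbitrary subspace) $D$ is deterministic and $D^HD=LI$.
\end{assumption}

\subsection*{Remarks on the Assumptions:}
Independent uniform shifts satisfy Assumption~\ref{as:sep} with probability at least $1-R^2L^{-1/2}$. The assumption implies the separation $2.38/N$ required in \cite{SD20}. We use it only through the following fact:
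\begin{equation}\label{eq:sep}
\text{for every } f,\ \text{at most one index } j \text{ has } |D_N(f-f_j)|>L^{-1/2}.
\end{equation}

Assumption~\ref{as:iid} is the model of the 1D theory. Its standard example with the best possible incoherence is \cite[Eq.~(10)]{Chi}
\begin{equation}\label{eq:chi}
d_p=(1,\ee^{\ii\vartheta_p},\dots,\ee^{\ii(K-1)\vartheta_p})^T,\qquad \vartheta_p\ \text{uniform on } [0,2\pi].
\end{equation}
This example also satisfies the extra condition $\EE[d_pd_p^H/\|d_p\|^2]=I/K$ of \cite{LWT}. It falls outside \cite{SD20} because its first entry has nonzero mean. Assumption~\ref{as:orth} only normalizes the basis and allows every subspace.

With $C_0\ge1$ the constant of Lemma~\ref{le:noise} below, set
\begin{equation}\label{eq:nu}
s=\sigma/\sqrt L,\qquad \ell=C_0K\log L,\qquad \nu=s\sqrt\ell,\qquad \mu_*=L(c\nu^2)^{1/3}.
\end{equation}
Thus $\nu^2\asymp(\log L)/L$.

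\begin{theorem}\label{th:iid}
Let Assumptions~\ref{as:sep} and \ref{as:iid} hold.
\begin{enumerate}
\item[(a)] For any unit vectors $h_j$, with high probability, $\MSE(\mu_*)\le24R(c\nu^2)^{2/3}$.
\item[(b)] Suppose that $K\ge2$, that the first entry of $d_p$ equals $1$, as in \eqref{eq:chi}, and that every $h_j$ equals $(1,0,\dots,0)^T$. Then, with high probability,
\[
\inf_{\mu>0}\MSE(\mu)\gtrsim(L\log L)^{-2/3}.
\]
\item[(c)] In the setting of (b), any deterministic choice $\mu\asymp\sqrt{L\log L}$ gives $\MSE(\mu)\gtrsim L^{-1/2}(\log L)^{-3/2}$ with high probability.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:det}
(a) Under Assumption~\ref{as:orth}, for any shifts and any unit vectors $h_j$, with high probability,
\[
\MSE(\mu_*)\le16(c\nu^2)^{2/3}\quad\text{if } R=1,\qquad\quad \MSE(4L\nu)\le6Rc\nu\quad\text{for every } R.
\]
For every large odd $L$ there is also a matrix $D\in\CC^{L\times2}$, depending only on $L$, that satisfies Assumption~\ref{as:orth} and has entries of modulus $1+o(1)$, and for which the following hold at all shifts obeying Assumption~\ref{as:sep}.
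\begin{enumerate}
\item[(b)] If $R=1$ and $h_1=(1,0)^T$, then $\inf_{\mu>0}\MSE(\mu)\gtrsim(L\log L)^{-2/3}$ with high probability.
\item[(c)] If $R\ge2$, $h_1=(1,0)^T$ and $h_2=(0,1)^T$, then $\inf_{\mu>0}\MSE(\mu)\gtrsim L^{-1/2}(\log L)^{-6}$ with high probability.
\item[(d)] If $R\ge2$ and the $h_j$ are independent and uniform on the unit sphere, then
\[
\EE\inf_{\mu>0}\MSE(\mu)\gtrsim L^{-1/2}(\log L)^{-10}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:poly}
Let $m\in\{1,2\}$, and let $D$ satisfy Assumption~\ref{as:orth}. Suppose that its column space contains the constant vector and the vector $(p^m)_{p=-N}^N$. For one source with a constant waveform and any shift, with high probability,
\[
\inf_{\mu>0}\MSE(\mu)\gtrsim L^{-4m/(4m+1)}(\log L)^{-2/(4m+1)} .
\]
\end{theorem}

\subsection*{Remarks on Theorems~\ref{th:iid}--\ref{th:poly}:}
The infimum over $\mu$ is taken after the noise is drawn, so the lower bounds cover every data-driven or oracle tuning. The choice $\mu\asymp\sqrt{L\log L}$ in Theorem~\ref{th:iid}(c) is the one prescribed in \cite{LWT,SD20}. The parameter $\mu_*$ is larger by a factor of about $L^{1/6}$, and this improves the exponent from $1/2$ to $2/3$.

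The loss is due to the convex program. For every $D$, least squares over $R$-source models has MSE $O((\log L)/L)$; see the comment after Lemma~\ref{le:noise}. The loss is also not caused by similarity between the sources. Under Assumption~\ref{as:orth} and for independent uniform shifts, \eqref{eq:moyal} shows that $L^{-1}D^H\Pi(r_1)^H\Pi(r_2)D$ has expected squared Frobenius norm $K^2/L$.

We use $L^{-1}$ as the benchmark, although \cite[Theorem~1]{SD20} states a bound of order $L^{-3/2}$ up to logarithms. No estimator attains that order for all amplitudes. Indeed, for one source with $\|Dh_1\|^2\asymp L$, the amplitudes $c$ and $c+\sigma/\sqrt L$ cannot be distinguished with error probability tending to zero, while the two signals differ by order $\sigma^2/L$ in MSE.

Theorem~\ref{th:poly} gives the exponent $4/5$ for polynomials of any fixed positive degree, and $8/9$ for the span of $1,p^2,p^4$. The latter is the wide-pulse limit of the Gaussian subspace in the deterministic experiment of \cite{SD20}. We make no claim about the matrix and waveform used in that experiment.

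\section{Optimality Conditions and Their Consequences}\label{sec:opt}
We first normalize the problem. Put
\[
G=D/\sqrt L,\quad x=y^*/\sqrt L,\quad w=\omega/\sqrt L,\quad \hat x=\hat y_\mu/\sqrt L,\quad \lambda=\mu/L .
\]
From now on, the atoms are the elements of $\cB=\{\Pi(r)Gh:r\in[0,1]^2,\ \|h\|=1\}$. We have $w\sim\mathcal{CN}(0,s^2I)$ and $x=\sum_jc_ja_j$, where $a_j=\Pi(r_j)Gh_j$. Let $\|\cdot\|_\cB$ be the gauge of the convex hull of $\cB$. Its dual norm is
\[
\|z\|_*=\sup_r\|G^H\Pi(r)^Hz\| .
\]
If $G$ has a column of unit norm, then \eqref{eq:moyal} gives
\begin{equation}\label{eq:l2}
\|z\|\le\sqrt L\,\|z\|_* .
\end{equation}

Dividing \eqref{eq:program} by $L$ shows that $\hat x$ minimizes $\frac12\|x+w-z\|^2+\lambda\|z\|_\cB$ over $z$. Define the error, the residual and the root risk by
\[
e=\hat x-x,\qquad \rho=w-e,\qquad t=(\EE\|e\|^2)^{1/2}.
\]
Then $\MSE(\mu)=\|e\|^2$. In expressions involving $e$ or $\rho$, expectations are over the noise only. The usual necessary and sufficient optimality conditions are
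\begin{equation}\label{eq:kkt}
\|\rho\|_*\le\lambda,\qquad \rip{\rho}{\hat x}=\lambda\|\hat x\|_\cB .
\end{equation}
As a proximal map, $\hat x$ is a monotone and $1$-Lipschitz function of $w$.

Let $\Sigma_m$ be the set of complex linear combinations of $m$ atoms. The first lemma controls the noise on this set, however close the atoms are to one another.

\begin{lemma}\label{le:noise}
There is a numerical constant $C_0\ge1$ such that, for every $G$, with probability at least $1-L^{-4}$,
\begin{equation}\label{eq:noise}
|\ip{w}{v}|\le\nu\sqrt m\,\|v\|\qquad\text{for all } m\ge1 \text{ and } v\in\Sigma_m .
\end{equation}
\end{lemma}

For example, a point $\tilde x$ of the closure of $\Sigma_R$ that is nearest to $x+w$ satisfies $\|\tilde x-x\|^2\le2\rip{w}{\tilde x-x}$. Hence $\|\tilde x-x\|^2\le8R\nu^2$, which is the least-squares bound quoted above.

The second lemma says that a small risk forces the residual to align with the signal about as well as any dual feasible vector does. It holds even when $\lambda$ is below the noise level.

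\begin{lemma}\label{le:stein}
For every $\lambda>0$ and every deterministic $q$ with $\|q\|_*\le1$,
\begin{equation}\label{eq:stein}
\lambda\rip{q}{x}-\EE\rip{\rho}{x}\le3\ell t^2+Rs^2+\lambda\|q\|t .
\end{equation}
\end{lemma}

The third lemma converts lower bounds on $t$ into bounds that hold with high probability.

\begin{lemma}\label{le:uniform}
For each $\lambda>0$, we have $\|e\|\ge t-3s\sqrt{\log L}$ with probability at least $1-L^{-4}$. If $\|G\|\le2$ and $G$ has a column of unit norm, then with high probability
\[
\inf_{\lambda>0}\|e\|\ge\min\Big\{\frac\sigma4,\ \inf_{\lambda>0}t-4s\sqrt{\log L}\Big\}.
\]
\end{lemma}

The last lemma concerns random subspaces.

\begin{lemma}\label{le:rows}
Let $Z$ have $L$ independent rows, a fixed number of columns, and entries of modulus $O(1)$. With high probability, simultaneously for all $W=\Pi(r)^H\Pi(r')$,
\[
\frac1L\big\|Z^HWZ-\EE[Z^HWZ]\big\|=O\big(\sqrt{(\log L)/L}\big).
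\]
\end{lemma}

\section{Error Bounds for Isolated Sources}\label{sec:general}
Let $0\le\eta\le1/4$. We call the sources \emph{$\eta$-isolated} if $\|G^HG-I\|\le\eta$ and every atom $b\in\cB$ has an index $j(b)$ such that
\[
\sum_{j\ne j(b)}|\ip{a_j}{b}|\le\eta .
\]
Under Assumption~\ref{as:orth}, a single source is always $0$-isolated.

For $\eta$-isolated sources, the squared norm of every atom lies in $[1-\eta,1+\eta]$. This forces $j(a_j)=j$. Writing $2\rip{a}{b}=\|a\|^2+\|b\|^2-\|a-b\|^2$, we see that $q_0=\sum_ja_j$ satisfies
\begin{equation}\label{eq:q0}
\rip{q_0}{b}\le1+2\eta-\tfrac12\|b-a_{j(b)}\|^2\quad(b\in\cB),\qquad
|\rip{q_0}{a_j}-1|\le2\eta,\qquad \|q_0\|^2\le2R .
\end{equation}

\subsection{The Upper Bound}
\begin{proposition}\label{pr:upper}
Let $\|G\|\le2$, $\lambda\ge4\nu$ and $A=\sum_jc_j$. With probability at least $1-2L^{-4}$, we have $\|e\|^2\le\frac32\lambda A$ and, if the sources are $\eta$-isolated,
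\begin{equation}\label{eq:upper}
\|e\|^2\le4R\lambda^2+\frac{12A\nu^2}{\lambda}+8\eta A\lambda .
\end{equation}
\end{proposition}

\begin{proof}
Let $P$ be the orthogonal projection onto the complex span of $a_1,\dots,a_R$. The vectors $w$ and $(I-2P)w$ have the same law. We work on the event that both satisfy \eqref{eq:noise}. Their average $(I-P)w$ then satisfies \eqref{eq:noise} too.

Write $\hat x=\sum_i\gamma_ib_i$ with $b_i\in\cB$, $\gamma_i>0$ and $\Gamma:=\sum_i\gamma_i=\|\hat x\|_\cB$. By \eqref{eq:kkt},
\begin{equation}\label{eq:basic}
\|e\|^2=\rip{w}{e}-\rip{\rho}{e}\le\rip{w}{e}-\lambda(\Gamma-A).
\end{equation}
Since $\|w\|_*\le2\nu\le\lambda/2$, the right side is at most $\lambda(3A-\Gamma)/2$. This proves the first claim and shows that $\Gamma\le3A$.

Now let $S=\sum_i\gamma_i\|b_i-a_{j(b_i)}\|^2$. By \eqref{eq:q0},
\[
(1-2\eta)A-\sqrt{2R}\,\|e\|\le\rip{q_0}{\hat x}\le(1+2\eta)\Gamma-S/2 .
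\]
As $1\le1+2\eta\le2$, it follows that
\begin{equation}\label{eq:growth}
\Gamma-A\ge S/4-4\eta A-\sqrt{2R}\,\|e\| .
\end{equation}
For the noise term, note that $Pe\in\Sigma_R$ and $b_i-a_{j(b_i)}\in\Sigma_2$. The Cauchy--Schwarz inequality and $\Gamma\le3A$ give
\begin{align}
\rip{w}{e}&=\rip{w}{Pe}+\sum_i\gamma_i\rip{(I-P)w}{b_i-a_{j(b_i)}}\nonumber\\
&\le\nu\sqrt R\,\|e\|+\nu\sqrt{2\Gamma S}
\le\nu\sqrt R\,\|e\|+\frac{\lambda S}4+\frac{6A\nu^2}{\lambda}.\label{eq:noiseterm}
\end{align}
When \eqref{eq:growth} and \eqref{eq:noiseterm} are substituted in \eqref{eq:basic}, the terms in $S$ cancel. Since $\nu+\sqrt2\lambda\le2\lambda$, we obtain
\[
\|e\|^2\le2\lambda\sqrt R\,\|e\|+6A\nu^2/\lambda+4\eta A\lambda .
\]
The first term on the right is at most $\frac12\|e\|^2+2R\lambda^2$, and \eqref{eq:upper} follows.
\end{proof}

\subsection{The Lower Bound for Tones}
Suppose that the first two columns of $G$ are $\phi$ and $g$. Since $T_\tau\phi=\phi$, every $z\in\CC^L$ satisfies
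\begin{equation}\label{eq:line}
|\ip{z}{M_f\phi}|^2+\sup_\tau|\ip{z}{M_fT_\tau g}|^2\le\|z\|_*^2\qquad\text{for all } f .
\end{equation}
A residual that nearly saturates the dual constraint at a tone must therefore be nearly orthogonal to all delayed copies of $g$ at that Doppler shift. All our lower bounds rest on \eqref{eq:line}.

\begin{proposition}\label{pr:lower}
Let the first two columns of $G$ be $\phi$ and $g$. Let the sources be $\eta$-isolated, with $a_j=M_{f_j}\phi$ and $c_j=c$. Take a nonzero vector $\psi$ with $0\le\psi_k\le|(Fg)_k|$ for all $k$.
\begin{enumerate}
\item[(i)] If $2t\|\psi\|_\infty\le s\|\psi\|$, then
\begin{equation}\label{eq:tradeoff}
\frac{Rcs^2\|\psi\|^2}{8\lambda}\le4\eta Rc\lambda+3\ell t^2+Rs^2+\sqrt{2R}\,\lambda t .
\end{equation}
\item[(ii)] Let $t_0=\big(cs^2\|\psi\|^2/(200\ell)\big)^{1/3}$. If $t_0\ge\max\{s,8\eta c\}$ and $2\sqrt R\,t_0\|\psi\|_\infty\le s\|\psi\|$, then $t>\sqrt R\,t_0$ for every $\lambda>0$.
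\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:q0}, the vector $q=q_0/(1+2\eta)$ satisfies $\|q\|_*\le1$, $\|q\|\le\sqrt{2R}$ and $\rip{q}{x}\ge(1-4\eta)Rc$. Lemma~\ref{le:stein} gives
\begin{equation}\label{eq:align}
(1-4\eta)Rc\lambda-\EE\rip{\rho}{x}\le3\ell t^2+Rs^2+\sqrt{2R}\,\lambda t .
\end{equation}

(i) Let $\theta_j=\sup_\tau|\ip{\rho}{M_{f_j}T_\tau g}|$. By \eqref{eq:kkt} and \eqref{eq:line},
\[
\rip{\rho}{a_j}\le\sqrt{\lambda^2-\theta_j^2}\le\lambda-\frac{\theta_j^2}{2\lambda}.
\]
Averaging over $\tau$ and using Parseval's identity, we get
\[
\theta_j^2\ge\sum_k|(Fg)_k|^2\,|(FM_{f_j}^H\rho)_k|^2\ge\sum_k\psi_k^2\,|(FM_{f_j}^H(w-e))_k|^2 .
\]
The matrix $FM_{f_j}^H$ is unitary, so Minkowski's inequality gives
\[
(\EE\theta_j^2)^{1/2}\ge s\|\psi\|-t\|\psi\|_\infty\ge s\|\psi\|/2 .
\]
Hence $\EE\rip{\rho}{x}\le Rc\lambda-Rcs^2\|\psi\|^2/(8\lambda)$. Substitution in \eqref{eq:align} proves \eqref{eq:tradeoff}.

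(ii) Suppose that $t\le\sqrt R\,t_0$ for some $\lambda$. Since $\EE w=0$ and $x=cq_0$, we have $\EE\rip{\rho}{x}\le t\|x\|\le\sqrt2Rct_0$. Using $s\le t_0$ in \eqref{eq:align}, we find
\[
\lambda\big((1-4\eta)c-\sqrt2\,t_0\big)\le t_0\big(\sqrt2\,c+4\ell t_0\big).
\]
Because $\|\psi\|\le\|g\|\le2$, both $\ell t_0$ and $\eta\le t_0/(8c)$ tend to zero. Thus $\lambda\le2t_0$ for large $L$. The hypothesis of (i) holds, and multiplying \eqref{eq:tradeoff} by $\lambda/R$ gives
\[
25\ell t_0^3=\frac{cs^2\|\psi\|^2}{8}\le16\eta ct_0^2+(6\ell+2+4\sqrt2)\,t_0^3\le16\ell t_0^3 .
\]
This is a contradiction.
\end{proof}

\section{Proofs of Theorems~\ref{th:iid}--\ref{th:poly}}\label{sec:proofs}
Every lower bound on $t$ in this section exceeds $s\sqrt{\log L}$ by a power of $L$. By Lemma~\ref{le:uniform}, it therefore suffices to prove the stated lower bounds for $t^2$.

\subsection{Proof of Theorem~\ref{th:iid}}
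Let $\bar d=\EE d_p$. Isotropy gives $\|\bar d\|\le1$. For $W=\Pi(r)^H\Pi(r')$, independence of the rows and \eqref{eq:kernels} give
\[
\EE[G^HWG]=D_N(f'-f)\Big(\bar d\bar d^H+D_N(\tau'-\tau)(I-\bar d\bar d^H)\Big).
\]
This matrix has norm at most $|D_N(f'-f)|$, and it equals $I$ when $r=r'$. By Lemma~\ref{le:rows} and \eqref{eq:sep}, with high probability the sources are $\eta$-isolated with $\eta=O(\sqrt{(\log L)/L})$. We condition on such a matrix $D$.

For (a), take $\lambda=(c\nu^2)^{1/3}$. For large $L$ we have $\lambda\ge4\nu$ and $\eta c\le\lambda$. Since $A\le Rc$, \eqref{eq:upper} gives $\|e\|^2\le24R\lambda^2$.

For (b), the first column of $G$ is $\phi$. Isotropy then forces the entries of the second column $g$ to have mean zero. Hoeffding's inequality and a union bound give $\|Fg\|_\infty=O(\sqrt{(\log L)/L})$ with high probability, and we condition on this too. Take $\psi_k=|(Fg)_k|$. Then $\|\psi\|=\|g\|\asymp1$ and $t_0\asymp(L\log L)^{-1/3}$. The hypotheses of Proposition~\ref{pr:lower}(ii) hold, which proves (b).

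For (c), we have $\lambda\asymp\sqrt{(\log L)/L}$. If the hypothesis of Proposition~\ref{pr:lower}(i) fails, then $t^2\gtrsim1/\log L$ and we are done. Otherwise \eqref{eq:tradeoff} holds. Its left side is of order $(L\log L)^{-1/2}$, and its right side is $O(t^2\log L+(\log L)/L)$. Hence $t^2\gtrsim L^{-1/2}(\log L)^{-3/2}$. \qed

\subsection{Proof of Theorem~\ref{th:det}}
Part (a) follows from Proposition~\ref{pr:upper}. Take $\eta=0$ and $\lambda=(c\nu^2)^{1/3}$ for the first bound, and $\lambda=4\nu$ for the second.

\subsubsection{The subspace}
Define the unit chirp $\chi_p=L^{-1/2}\ee^{\ii2\pi p^2/L}$. For integer $l$, the operator $T_{l/L}$ is the cyclic shift by $l$, and
\[
T_{l/L}\chi=\ee^{\ii2\pi l^2/L}M_{-2l/L}\chi .
\]
Since $L$ is odd, the $L$ cyclic shifts of $\chi$ coincide, up to phases, with its $L$ modulations $M_{k/L}\chi$. They therefore form an orthonormal basis, and consequently $|(F\chi)_k|=L^{-1/2}$ for all $k$. Trigonometric interpolation gives
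\[
M_f=\sum_kD_N(f-k/L)M_{k/L},\qquad T_\tau=\sum_lD_N(\tau-l/L)T_{l/L},
\]
and each coefficient sequence has $\ell_1$ norm at most $C\log L$. Hence, for every $r$, there are coefficients $\xi_l$ with
\begin{equation}\label{eq:expand}
\Pi(r)\chi=\sum_l\xi_lT_{l/L}\chi,\qquad \sum_l|\xi_l|\le\Lambda:=C_1\log^2L .
\end{equation}
Set $\epsilon=\Lambda^{1/2}L^{-1/4}$. Since $|\ip{T_{l/L}\chi}{\phi}|=L^{-1/2}$, \eqref{eq:expand} implies
\begin{equation}\label{eq:tonechirp}
|\ip{\Pi(r')\phi}{\Pi(r)\chi}|\le\epsilon^2\qquad\text{for all } r,r'.
\end{equation}

Let $\sqrt L\,u$ be a vector of independent random signs. Apply Lemma~\ref{le:rows} to $Z=\sqrt L\,[\phi,\chi,u]$, and note that $\sqrt{(\log L)/L}=o(\epsilon^2)$. By \eqref{eq:kernels}, we can fix a realization of $u$ such that, for all $W=\Pi(r)^H\Pi(r')$,
\begin{equation}\label{eq:u}
|\phi^HWu|\le\epsilon^2,\qquad |\chi^HWu|\le\epsilon^2,\qquad |u^HWu-D_N(f'-f)D_N(\tau'-\tau)|\le\epsilon^2 .
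\end{equation}
Let $g$ be the normalized component of $\chi+\epsilon u$ orthogonal to $\phi$, and set $D=\sqrt L\,[\phi,g]$. By \eqref{eq:tonechirp} and \eqref{eq:u}, the multiple of $\phi$ that is removed is $O(\epsilon^2)$, and the normalizing factor is $1+O(\epsilon^2)$. Thus $D^HD=LI$, the entries of $D$ have modulus $1+O(\epsilon)$, and
\begin{equation}\label{eq:g}
\|g-\chi-\epsilon u\|=O(\epsilon^2),\qquad \|g-\chi\|\le2\epsilon .
\end{equation}

\subsubsection{One source}
Take $\psi_k=\min\{|(Fg)_k|,L^{-1/2}\}$. Then $|\psi_k-L^{-1/2}|\le|(Fg-F\chi)_k|$, so $\|\psi\|\ge1-2\epsilon$. Also $\|\psi\|_\infty\le L^{-1/2}$. Proposition~\ref{pr:lower}(ii) applies with $\eta=0$ and $t_0\asymp(L\log L)^{-1/3}$. This proves (b).

\subsubsection{Two or more sources}
Put $\delta=1/(16\Lambda)$, and let $\beta_j$ be the second entry of $h_j$. We prove that
\begin{equation}\label{eq:claim}
|\beta_1|\le\delta\ \text{ and }\ |\beta_2|\ge\tfrac12\qquad\Longrightarrow\qquad t^2\gtrsim L^{-1/2}\Lambda^{-3}\ \text{ for every }\lambda>0,
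\end{equation}
with a constant that does not depend on the $h_j$. This contains (c). For uniform $h_j$, the variables $|\beta_j|^2$ are independent and uniform on $[0,1]$. The hypothesis of \eqref{eq:claim} then has probability $\frac34\delta^2\asymp(\log L)^{-4}$, so (d) follows too.

By \eqref{eq:l2} and \eqref{eq:kkt}, $\sigma=(\EE\|w\|^2)^{1/2}\le t+\sqrt L\lambda$. We may therefore assume that $\lambda\ge s/2$, since otherwise $t\ge\sigma/2$.

We first build an approximate dual certificate from the perturbation $u$. Let $H=[\phi,u/\epsilon]$. By \eqref{eq:kernels} and \eqref{eq:tonechirp}--\eqref{eq:g}, uniformly in $r$ and $r'$,
\[
G^H\Pi(r)^H\Pi(r')H=D_N(f'-f)\begin{bmatrix}1&0\\0&D_N(\tau'-\tau)\end{bmatrix}+O(\epsilon).
\]
Together with \eqref{eq:sep}, this shows that $q_1=\sum_j\Pi(r_j)Hh_j$ satisfies $\|q_1\|_*\le1+O(\epsilon)$ and $\rip{q_1}{a_j}\ge1-O(\epsilon)$. Also $\|q_1\|\le2R/\epsilon$.

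Let $\bar\rho=\EE\rho=-\EE e$, so that $\|\bar\rho\|_*\le\lambda$ and $\|\bar\rho\|\le t$. Define
\[
z_j=\lambda^{-1}G^H\Pi(r_j)^H\bar\rho\in\CC^2,\qquad \Delta_j=1-\rip{z_j}{h_j}=1-\lambda^{-1}\rip{\bar\rho}{a_j}.
\]
Since $\|z_j\|\le1$, we have $\Delta_j\ge\frac12\|z_j-h_j\|^2\ge0$. Apply Lemma~\ref{le:stein} with $q=q_1/\max\{1,\|q_1\|_*\}$, and divide by $\lambda\ge s/2$. The result is
\begin{equation}\label{eq:deficit}
c(\Delta_1+\Delta_2)\le\frac{6\ell t^2}{s}+\frac{2Rt}{\epsilon}+2Rs+O(\epsilon).
\end{equation}

\emph{Case 1: $\Delta_1+\Delta_2>\delta^2/2$.} The last two terms of \eqref{eq:deficit} are $o(\delta^2)$. Hence
\[
t^2\gtrsim\min\{s\delta^2/\ell,\ \epsilon^2\delta^4\}\gtrsim L^{-1/2}\Lambda^{-3}.
\]

\emph{Case 2: $\Delta_1+\Delta_2\le\delta^2/2$.} Now $\|z_j-h_j\|\le\delta$ for $j=1,2$. The second entry of $z_1$ has modulus at most $2\delta$, and $\|z_1\|^2\ge(1-\Delta_1)^2\ge1-\delta^2$. The first entry of $z_1$ therefore has squared modulus at least $1-5\delta^2$. By \eqref{eq:line},
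\begin{equation}\label{eq:small}
|\ip{\bar\rho}{M_{f_1}T_\tau g}|\le3\delta\lambda\qquad\text{for all }\tau .
\end{equation}
Apply \eqref{eq:expand} at the shift $(\tau_2,f_2-f_1)$, multiply by $M_{f_1}$, and replace $\chi$ by $g$ using \eqref{eq:g}. This gives
\[
\Pi(r_2)g=\sum_l\xi_lM_{f_1}T_{l/L}g+v,\qquad \|v\|\le2\epsilon(1+\Lambda)\le4\epsilon\Lambda .
\]
So the chirp of the second source is imitated by atoms at the Doppler shift of the first. The second entry of $z_2$ has modulus at least $\frac12-\delta$. By \eqref{eq:small},
\[
(\tfrac12-\delta)\lambda\le|\ip{\bar\rho}{\Pi(r_2)g}|\le3\Lambda\delta\lambda+4\epsilon\Lambda t .
\]
Since $\delta+3\Lambda\delta\le\frac14$, we obtain $t\ge\lambda/(16\epsilon\Lambda)\ge s/(32\epsilon\Lambda)$. Again $t^2\gtrsim L^{-1/2}\Lambda^{-3}$, and \eqref{eq:claim} is proved. \qed

\subsection{Proof of Theorem~\ref{th:poly}}
The set $\cB$ is unchanged when $G$ is multiplied on the right by a unitary matrix. We may thus take the first column of $G$ to be $\phi$, and the second to be the normalized component $g$ of $(p^m)_p$ orthogonal to $\phi$. A global phase does not affect the law of the error norm, so we may also take $a_1=M_{f_1}\phi$.

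Differentiating $\sum_p\ee^{-\ii p\theta}=\sin(L\theta/2)/\sin(\theta/2)$ at $\theta=2\pi k/L$ gives, for $1\le k\le N$,
\[
\Big|\sum_pp\,\ee^{-\ii2\pi kp/L}\Big|=\frac{L}{2\sin(\pi k/L)},\qquad
\Big|\sum_pp^2\ee^{-\ii2\pi kp/L}\Big|=\frac{L\cos(\pi k/L)}{2\sin^2(\pi k/L)} .
\]
As $\|(p^m)_p\|\le N^m\sqrt L$, it follows that $|(Fg)_k|\ge(\pi k)^{-m}$ for $1\le k\le L/3$.

Let $n=\lceil(c/(s\ell))^{2/(4m+1)}\rceil$, which tends to infinity and is $o(L)$. Put $\psi_k=(\pi n)^{-m}$ for $1\le k\le n$, and $\psi_k=0$ otherwise. Then $\|\psi\|/\|\psi\|_\infty=\sqrt n$ and
\[
t_0^3=\frac{cs^2n^{1-2m}}{200\pi^{2m}\ell}\le\frac{(s\sqrt n)^3}{200},\qquad t_0\asymp s\sqrt n .
\]
Proposition~\ref{pr:lower}(ii) applies with $R=1$ and $\eta=0$. It gives $t^2\gtrsim s^2n$ for every $\lambda$, which is the stated bound. \qed

\section{Conclusions}\label{sec:concl}
We found the worst-case error exponents of atomic norm denoising in blind 2D super-resolution, for fixed problem parameters and separated Doppler shifts. The exponent is $2/3$ for i.i.d.\ isotropic incoherent rows. For arbitrary subspaces it is $2/3$ with one source and $1/2$ with more. Separation, incoherence and random waveforms together do not secure the fast rate, so any extension of the theory in \cite{SD20} that keeps this rate needs a further condition on the subspace.

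Three questions are left open. Our upper and lower bounds differ by powers of $\log L$. We have not shown that the exponents in Theorem~\ref{th:poly} are sharp. Finally, our results concern the exact program \eqref{eq:program}, as does the theorem of \cite{SD20}, and do not cover its semidefinite relaxation.

\appendices

\section{Proof of Lemma~\ref{le:noise}}
Covering bounds for polynomial images are known in much greater generality; see, e.g., \cite{ZK}. We give a short derivation from Warren's theorem \cite{Warren}: if $n\ge k$, then $n$ real polynomials of degree at most $d$ in $k$ variables take at most $(4\ee dn/k)^k$ sign patterns in $\{\pm1\}^n$.

With $\alpha=\tan(\pi f)$ we have
\[
\ee^{\ii2\pi pf}=(1+\ii\alpha)^{N+p}(1-\ii\alpha)^{N-p}(1+\alpha^2)^{-N},
\]
and similarly for $\tau$. The denominators can be absorbed into the coefficients of the atoms. Hence a dense cone in $\Sigma_m$ is the image of a polynomial map $\RR^k\to\RR^{2L}$ of degree at most $4N+1\le2L$, where $k=m(2K+2)$.

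Let $0<\varepsilon\le1$, and let $v_1,\dots,v_J$ be unit vectors in this cone with pairwise distances at least $\varepsilon$. Put $\zeta=(\log J)/k$. We claim that
\begin{equation}\label{eq:packing}
\zeta\le2\log(64\ee L/\varepsilon).
\end{equation}
We may assume $\zeta\ge1$. Let $n=\lceil2\pi k\zeta/\varepsilon\rceil$, so that $k\le n\le8k\zeta/\varepsilon$. A uniformly random hyperplane through the origin strictly separates a given pair with probability at least $\varepsilon/\pi$. Since $\binom J2\ee^{-n\varepsilon/\pi}<1$, some $n$ hyperplanes give the $v_i$ distinct sign patterns without zeros. Composing their linear forms with the polynomial map and applying Warren's theorem, we get $\ee^\zeta\le64\ee L\zeta/\varepsilon$. As $\zeta\le\ee^{\zeta/2}$, \eqref{eq:packing} follows.

By \eqref{eq:packing} and Dudley's entropy integral \cite{BLM}, the supremum of $\rip{w}{v}$ over unit vectors $v\in\Sigma_m$ has mean at most $Cs\sqrt{mK\log L}$. The Gaussian concentration inequality \cite{BLM} states that a $1$-Lipschitz function of $w$ exceeds its mean by $s\sqrt a$ with probability at most $\ee^{-a}$. Take $a=5m\log L$ and sum over $m\ge1$. Since $\Sigma_m$ is invariant under multiplication by phases, the resulting bound also holds for $|\ip{w}{v}|$. \qed

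\section{Proof of Lemma~\ref{le:stein}}
Identify $\CC^L$ with $\RR^{2L}$. The Lipschitz map $w\mapsto\hat x$ is differentiable almost everywhere. Let $V$ be the trace of its Jacobian. Each real coordinate of $w$ has variance $s^2/2$, so Stein's formula \cite{Stein} gives
\[
X:=\EE\rip{w}{e}=\frac{s^2}{2}\,\EE V .
\]

Fix a point of differentiability. By \eqref{eq:kkt}, $\hat x$ is a nonnegative combination of atoms $b$ with $\rip{\rho}{b}=\lambda$. By Carath\'eodory's theorem for cones, we can write $\hat x=\sum_{i=1}^m\gamma_ib_i$ with $\gamma_i>0$ and with such atoms $b_i$ linearly independent over $\RR$. Here $m=0$ if $\hat x=0$.

Let $v$ be a small vector in the real span of the $b_i$. Then $\hat x+v=\sum_i\gamma_i'b_i$ with $\gamma_i'>0$, and
\[
\lambda\|\hat x+v\|_\cB\le\lambda\sum_i\gamma_i'=\rip{\rho}{\hat x+v}\le\lambda\|\hat x+v\|_\cB .
\]
By \eqref{eq:kkt}, $\hat x+v$ is the estimate for the noise $w+v$. Thus the Jacobian acts as the identity on a real subspace of dimension $m$. By monotonicity, its quadratic form is nonnegative on the orthogonal complement. Therefore $m\le V$.

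Let $\mathcal E$ be the event that \eqref{eq:noise} fails. Since $e\in\Sigma_{m+R}$, almost surely
\[
|\ip{w}{e}|\le\big(\nu^2(V+R)+\|w\|^2\mathbf 1_{\mathcal E}\big)^{1/2}\|e\| .
\]
Moreover, $\EE[\|w\|^2\mathbf 1_{\mathcal E}]\le(\EE\|w\|^4)^{1/2}L^{-2}\le\nu^2$. The Cauchy--Schwarz inequality now gives $X^2\le t^2\nu^2(2X/s^2+R+1)$. Solving for $X$ and using $\nu^2=\ell s^2$, we find
\[
X\le2\ell t^2+t\nu\sqrt{R+1}\le3\ell t^2+Rs^2 .
\]
Finally, \eqref{eq:kkt} and $\|q\|_*\le1$ give
\[
\lambda\rip{q}{x}-\lambda\|q\|\|e\|\le\lambda\|\hat x\|_\cB=\rip{\rho}{x}+\rip{w}{e}-\|e\|^2 .
\]
Taking expectations proves \eqref{eq:stein}. \qed

\section{Proof of Lemma~\ref{le:uniform}}
For fixed $\lambda$, $\|e\|$ is a $1$-Lipschitz function of $w$. The Gaussian Poincar\'e inequality bounds its variance by $s^2/2$, so $\EE\|e\|\ge t-s$. Gaussian concentration, applied to $-\|e\|$ with $a=4\log L$, proves the first claim.

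With high probability $\sigma/2\le\|w\|\le2\sigma$, and then $\|x+w\|=O(1)$. We consider three ranges of $\lambda$ on this event. If $\lambda\le1/L$, then \eqref{eq:l2} gives $\|e\|\ge\|w\|-\sqrt L\lambda\ge\sigma/4$. If $\lambda\ge L$, then $\lambda\ge\|x+w\|_*$ and $\hat x=0$, so the error is the same as at $\lambda=L$.

For the remaining range, let $Q$ be the Euclidean projection onto the unit ball of $\|\cdot\|_*$. By \eqref{eq:kkt}, the residual at parameter $\lambda$ is $\rho_\lambda=\lambda Q((x+w)/\lambda)$. Since $Q$ is $1$-Lipschitz and $Q(0)=0$,
\[
\|\rho_\lambda-\rho_{\lambda'}\|\le2\|x+w\|\,|\lambda-\lambda'|/\lambda .
\]
Replacing $\lambda\in[1/L,L]$ by the nearest point of a grid of spacing $L^{-2}$ thus changes $e$ by $O(1/L)$. The first claim and a union bound over the $O(L^3)$ grid points complete the proof. \qed

\section{Proof of Lemma~\ref{le:rows}}
We use the following form of Talagrand's inequality \cite{Talagrand}. Let $\Phi$ be a convex $\kappa$-Lipschitz function on a product of convex sets of diameter at most $\Delta$, and let its arguments be independent. Then
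\[
\Pr[|\Phi-\EE\Phi|\ge a]\le C\exp\big(-a^2/(C\kappa^2\Delta^2)\big).
\]

Fix $W$, and let $z,z'$ be columns of $Z$, not necessarily distinct. By polarization,
\[
\frac1L\ip{Wz}{z'}=\frac14\sum_{k=0}^3\ii^k\,\frac{\|Wz+\ii^kz'\|^2}{L}.
\]
Each quotient on the right is a convex function of the rows of $Z$. It is $O(L^{-1/2})$-Lipschitz on the set of matrices with bounded entries, because $W$ is unitary and $\|z\|,\|z'\|=O(\sqrt L)$. It therefore lies within $O(\sqrt{(\log L)/L})$ of its mean with probability at least $1-L^{-10}$.

Take a union bound over the $L^8$ pairs $(r,r')$ on a grid of spacing $L^{-2}$. The map $r\mapsto\Pi(r)$ is $O(L)$-Lipschitz in the spectral norm, so passing to arbitrary pairs adds only $O(1/L)$. \qed

\end{document}
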